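# A Short Proof of Consistency for the Multiple-Subject VAR LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-VAR estimator of Fisher, Kim, Fredrickson and Pipiras (2022) fits vector autoregressions to several subjects by shrinking each toward a sparse common effect. Its main theoretical guarantee is a bound on the total error of the estimated transition matrices. We give a short, self-contained proof in which the lower and upper bounds on one subject's prediction error share a factor, and cancelling that factor bounds the $\ell_1$ and $\ell_2$ errors together. The bound holds for each subject separately, and the original constant 12 becomes 1. We also show that the sparsity requirement printed with the original bound is insufficient in general, and that the requirement in our proof is the exact threshold for a bound of this form.

## Introduction

When the same variables are recorded over time for several people, their vector autoregressive (VAR) models can be estimated jointly. Fisher et al. (2022) do this with the multi-VAR estimator, a time series version of the shared-effect LASSO of Gross and Tibshirani (2016) and Ollier and Viallon (2017). They bound its error under a restricted eigenvalue condition, a deviation condition and sparsity of the fitted common effect. This paper considers two questions about that bound. First, how much of its proof is needed? Second, for exactly which sparsity levels does it hold?

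### Error Bounds for Sparse VAR Models

The usual proof of a LASSO error bound goes back to Bickel, Ritov and Tsybakov (2009). Loh and Wainwright (2012) and Basu and Michailidis (2015) use it under the conditions considered here, and it remains in current use (Sun, Karmakar, & Michailidis, 2026, Proposition C.2). One compares the objective at the estimate and at the truth, and applies the triangle inequality to place the error in a cone. On that cone one compares the $\ell_1$ and $\ell_2$ norms, and gives up half the curvature to absorb a tolerance term. One then solves for the $\ell_2$ error and substitutes back for the $\ell_1$ error.

Fisher et al. (2022) apply these steps to a sum over subjects, which adds a weighted cone and a second use of the Cauchy–Schwarz inequality. Related bounds concern other settings. Asiaee, Oymak, Coombes and Banerjee (2018) treat shared effects in ordinary regression, and Kim, Fisher and Pipiras (2025) analyze an estimator that aggregates separately debiased VAR fits.

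### Foundations of the Present Proof

Three of our ingredients are known. Once the common effect is fixed, each subject solves a LASSO problem centered at that effect, as in the two-step estimator of Bastani (2021). Multiplying the first-order condition by the error is a standard alternative to comparing objective values (Koltchinskii, Lounici, & Tsybakov, 2011; Sun & Zhang, 2012; Dalalyan, Hebiri, & Lederer, 2017). Comparing the $\ell_1$ error directly with a multiple of the $\ell_2$ error follows Bellec, Lecué and Tsybakov (2018).

We have not seen the concluding step elsewhere. With $x$ and $y$ denoting rescaled $\ell_2$ and $\ell_1$ errors and $m$ a sparsity level, the restricted eigenvalue and first-order conditions give

$$
\frac{\alpha}{m}(x^2-y^2)\le\lambda(x-y).
$$

Division by $x-y$ finishes the proof. Below we define the estimator, state the results and give an example. Both proofs are in the Appendix, and neither relies on an earlier LASSO bound.

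## Estimating Multiple-Subject VAR Models

### The multi-VAR Estimator

Each subject $k=1,\dots,K$ provides $T$ observations of a $d$-dimensional VAR($p$) series. Put $N=T-p$ and $q=pd^2$. Let $\mathcal Y^{(k)}$ be the $N\times d$ matrix of responses and $\mathcal X^{(k)}$ the $N\times pd$ matrix of lagged values. The true transition matrices are collected in

$$
\mathbf B_k^*=\operatorname{vec}\big([\boldsymbol\Phi_1^{(k)},\dots,\boldsymbol\Phi_p^{(k)}]'\big)\in\mathbb R^q,
$$

which has $s_k=\|\mathbf B_k^*\|_0$ nonzero entries. The data enter through

$$
\widehat\Gamma_k=\frac1N\,\mathrm I_d\otimes\mathcal X^{(k)\prime}\mathcal X^{(k)},\qquad
\hat\gamma_k=\frac1N\operatorname{vec}\big(\mathcal X^{(k)\prime}\mathcal Y^{(k)}\big).
$$

In particular, $\widehat\Gamma_k$ is positive semidefinite. For positive penalties $\lambda_1$ and $\lambda_{2,k}$, the estimator $(\hat{\boldsymbol\mu},\hat{\mathbf B}_1,\dots,\hat{\mathbf B}_K)$ is any minimizer of

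$$
\sum_{k=1}^K\Big(\mathbf B_k'\widehat\Gamma_k\mathbf B_k-2\mathbf B_k'\hat\gamma_k+\lambda_{2,k}\|\mathbf B_k-\boldsymbol\mu\|_1\Big)+\lambda_1\|\boldsymbol\mu\|_1. \tag{1}
$$

We write $\mathbf v_k=\hat{\mathbf B}_k-\mathbf B_k^*$ for the error of subject $k$, and $\mathbf v$ for the stacked errors.

### Conditions

The following three hypotheses are those of Fisher et al. (2022).

- *Restricted eigenvalue condition:* For some $\alpha_k,\tau_k>0$,
$$
\beta'\widehat\Gamma_k\beta\ge\alpha_k\|\beta\|_2^2-\tau_k\|\beta\|_1^2\quad\text{for all }\beta\in\mathbb R^q. \tag{2}
$$

- *Deviation condition and choice of penalty:* For a deterministic $Q_k$,
$$
\|\hat\gamma_k-\widehat\Gamma_k\mathbf B_k^*\|_\infty\le Q_k\sqrt{\frac{\log q}{N}}\le\frac{\lambda_{2,k}}4. \tag{3}
$$

- *Sparse common effect:* Either as a property of the minimizer or as a constraint imposed in (1),
$$
\|\hat{\boldsymbol\mu}\|_0\le s_0. \tag{4}
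$$

## Error Bounds

### The Original Bound

From (2)–(4) and a requirement that the tolerances $\tau_k$ be small, Fisher et al. (2022, Appendix) conclude that

$$
\|\mathbf v\|_2\le\frac{12\sqrt{\sum_{k=1}^K\lambda_{2,k}^2(s_0+s_k)}}{\min_k\alpha_k}. \tag{5}
$$

They also note that an $\ell_1$ analogue is available.

The requirement is printed as $s_k\tau_k\le\alpha_k/32$, which is the single-subject condition. Their argument, however, concerns the support of $\mathbf B_k^*-\hat{\boldsymbol\mu}$, which can have $s_0+s_k$ elements. It therefore calls for $(s_0+s_k)\tau_k\le\alpha_k/32$. It also needs a cone inequality for each subject, whereas only a summed one is derived.

### A Bound for Each Subject

**Theorem.** *Suppose that (4) holds, and that subject $k$ satisfies (2), (3) and*

$$
(s_0+s_k)\tau_k\le\alpha_k/16. \tag{6}
$$

*Then*

$$
\|\mathbf v_k\|_2\le\frac{\lambda_{2,k}\sqrt{s_0+s_k}}{\alpha_k},\qquad
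\|\mathbf v_k\|_1\le\frac{2\lambda_{2,k}(s_0+s_k)}{\alpha_k}. \tag{7}
$$

*If every subject satisfies these conditions, then (5) holds with 1 in place of 12, and $\|\mathbf v\|_1\le2\sum_k\lambda_{2,k}(s_0+s_k)/\alpha_k$.*

### The Range of Validity

Condition (6) is weaker than the corrected requirement $(s_0+s_k)\tau_k\le\alpha_k/32$. It also follows from the printed requirement whenever $s_0\le s_k$. The next result shows that it cannot be relaxed.

**Proposition.** *Let $s_0,s_1\ge0$ be integers and let $\alpha_1,\tau_1>0$ satisfy $(s_0+s_1)\tau_1>\alpha_1/16$. There are $d$, $T$ and two stable VAR(1) models, with sparsities $s_1$ and $s_2=s_0$, such that for every $\delta>0$ some data set has the following properties.*

1. *Condition (2) holds for subject 1 with $(\alpha_1,\tau_1)$, and for subject 2 with $\alpha_2=1$ and every $\tau_2>0$.*
2. *Condition (3) holds with $\lambda_{2,1}=4\delta$ and $\lambda_{2,2}=16\delta$.*
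3. *With $\lambda_1=4\delta$, the minimizer of (1) is unique and satisfies (4), and $\|\mathbf v_1\|_2$ is a positive number independent of $\delta$.*

The right side of (5) tends to zero with $\delta$, so (5) fails whatever constant replaces 12. When $s_0>s_1$, one can choose $\tau_1$ to satisfy both the hypothesis of the Proposition and $s_1\tau_1\le\alpha_1/32$. The printed statement is therefore false for every such pair $(s_0,s_1)$.

## An Illustrative Example

The construction in the Appendix has a simple numerical instance with two subjects, $d=36$ and $T=72$. Only the last row of each transition matrix is nonzero. For subject 2 it has ones in positions 1 to 11, and for subject 1 it has a single $-1$ in position 12. Thus $s_1=1$ and $s_2=11$.

The lagged Gram matrix of subject 2 is the identity. That of subject 1 dominates $\mathrm I-\mathbf 1\mathbf 1'/36$, where $\mathbf 1$ is the vector of ones. Condition (2) and the printed requirement therefore hold with $\alpha_1=\alpha_2=1$, $\tau_1=1/32$ and $\tau_2=1/352$.

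The fitted common effect equals $\mathbf B_2^*$, so $s_0=11$. Subject 1 is pulled toward it along the poorly determined direction $\mathbf 1$, and all 36 entries of the last row are overestimated by $1/12$. Hence $\|\mathbf v\|_2=1/2$. The right side of (5) is $12\sqrt{5824}\,\delta$, which is below $0.1$ when $\delta=10^{-4}$.

## Discussion

The proof of the Theorem uses one first-order condition, one application of Cauchy–Schwarz and one cancellation. It needs no comparison of objective values, no cone across subjects, no intermediate eigenvalue bound on a cone and no second calculation for the $\ell_1$ error. All that remains of the cone argument is the sign of the cancelled factor.

The only property of the estimator that we use is that $\hat{\mathbf B}_k$ is optimal given $\hat{\boldsymbol\mu}$. The bound thus holds for any penalty or constraint on the common effect, provided (4) is met. Setting $\hat{\boldsymbol\mu}=\mathbf 0$ and $s_0=0$ gives the single-subject LASSO bounds.

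Like the original bound, both results are deterministic. Basu and Michailidis (2015) study the probability of (2) and (3) for stable Gaussian series. The Proposition identifies what these conditions can imply, and does not assert that its data sets are typical. Assumption (4) is also retained from the original, and we make no claim about recovering the support of the common effect.

## Appendix

We first prove the Theorem. The proof of the Proposition follows, and is not needed for the Theorem.

**Consistency:** Fix a subject and drop the index $k$. Put $\lambda=\lambda_{2,k}$, $m=s_0+s_k$ and $J=\{j:B_j^*\ne\hat\mu_j\}$, so that $|J|\le m$ by (4). Let $\mathbf v_J$ agree with $\mathbf v$ on $J$ and vanish elsewhere. We may assume $\mathbf v\ne\mathbf 0$. Set

$$
x=\sqrt m\,\|\mathbf v\|_2,\qquad y=\|\mathbf v\|_1/4>0.
$$

The first-order condition for $\mathbf B_k$ in (1) reads

$$
\widehat\Gamma\mathbf v=(\hat\gamma-\widehat\Gamma\mathbf B^*)-\tfrac\lambda2\,\mathbf z,
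$$

where $|z_j|\le1$, and $z_j$ is the sign of $\hat B_j-\hat\mu_j$ whenever that difference is nonzero. Off $J$ the difference equals $v_j$. By (3), the product $v_j(\widehat\Gamma\mathbf v)_j$ is therefore at most $-\lambda|v_j|/4$ off $J$, and at most $3\lambda|v_j|/4$ on $J$. Summing over $j$ and applying Cauchy–Schwarz gives

$$
0\le\mathbf v'\widehat\Gamma\mathbf v\le\lambda\big(\|\mathbf v_J\|_1-y\big)\le\lambda(x-y). \tag{8}
$$

Hence $x\ge y$, and so $m>0$. In fact $x>y$, since $x=y$ would force $\|\mathbf v_J\|_1=\sqrt m\|\mathbf v\|_2$ in (8), hence $\mathbf v=\mathbf v_J$ and $x=4y$. Now (2), (6) and (8) give

$$
\frac\alpha m(x^2-y^2)\le\mathbf v'\widehat\Gamma\mathbf v\le\lambda(x-y),
\qquad\text{so}\qquad
x+y\le\frac{\lambda m}{\alpha}.
$$

Both $x$ and $2y$ are at most $x+y$, which proves (7). Summing $\|\mathbf v_k\|_2^2$ and $\|\mathbf v_k\|_1$ over subjects gives the remaining claims. ∎

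**Sharpness:** We construct two regression problems in $\mathbb R^d$, solve (1) for them, and then realize them as VAR(1) data.

*The regression problems.* Let $m=s_0+s_1$, which is positive by hypothesis, and let $d=m+n$ with $n\ge1$. Put $J_0=\{1,\dots,s_0\}$, $J_1=\{s_0+1,\dots,m\}$ and $J=J_0\cup J_1$. Write $\mathbf 1_A$ for the indicator vector of a set $A$. For $0<\theta<3$ define

$$
u=\frac1m\mathbf 1_J+\frac\theta n\mathbf 1_{J^c},\qquad
\zeta=\mathbf 1_{J^c}-\mathbf 1_J,\qquad
w=\mathbf 1-2\zeta.
$$

Then $w'u=3-\theta>0$, and

$$
\frac{\|u\|_1^2}{\|u\|_2^2}=\frac{(1+\theta)^2}{1/m+\theta^2/n}\longrightarrow16m
\quad\text{as }\theta\to3,\ n\to\infty.
$$

Since $16m\tau_1>\alpha_1$, we can fix $\theta$ and $n$ with $\tau_1\|u\|_1^2>\alpha_1\|u\|_2^2$.

Let $P$ be the orthogonal projection onto $u^\perp$. The unit vectors $\beta$ with $\tau_1\|\beta\|_1^2\le\alpha_1$ form a compact set containing no multiple of $u$. So there is an $L>0$ with $L\beta'P\beta\ge\alpha_1$ on this set. For every other unit vector the right side of (2) is negative. Thus $LP$ satisfies the inequality in (2) with $(\alpha_1,\tau_1)$. In the numerical example, $m=12$, $n=24$, $\theta=2$ and $L=1$.

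Define true coefficients $b_k$, Gram matrices $G_k$ and cross-moments $c_k$ by

$$
\begin{aligned}
b_1&=-\mathbf 1_{J_1}, & G_1&=LP+\frac{\delta}{3-\theta}\,ww', & c_1&=G_1b_1+\delta\mathbf 1,\\
b_2&=\mathbf 1_{J_0}, & G_2&=\mathrm I_d, & c_2&=b_2+2\delta(b_2-\zeta).
\end{aligned}
$$

We have $G_1u=\delta w$, and $G_1$ is positive definite because $w'u\ne0$. Both matrices satisfy the required restricted eigenvalue inequalities. Moreover,

$$
\|c_1-G_1b_1\|_\infty=\delta=\lambda_{2,1}/4,\qquad
\|c_2-G_2b_2\|_\infty\le4\delta=\lambda_{2,2}/4. \tag{9}
$$

*The minimizer.* Consider (1) with $(G_k,c_k)$ in place of $(\widehat\Gamma_k,\hat\gamma_k)$. We claim that it is minimized by

$$
\hat b_1=b_1+u,\qquad \hat b_2=\hat\mu=b_2.
$$

Put $r_k=2(c_k-G_k\hat b_k)$, so that $r_1=4\delta\zeta$ and $r_2=4\delta(b_2-\zeta)$. By convexity, it suffices to check that $r_k/\lambda_{2,k}$ is a subgradient of $\|\cdot\|_1$ at $\hat b_k-\hat\mu$, and that $(r_1+r_2)/\lambda_1$ is a subgradient at $\hat\mu$.

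- We have $r_1/\lambda_{2,1}=\zeta$, and $\hat b_1-\hat\mu=u-\mathbf 1_J$ is nonpositive on $J$ and positive off $J$.
- We have $\|r_2/\lambda_{2,2}\|_\infty\le1/2$, and $\hat b_2-\hat\mu=0$.
- We have $(r_1+r_2)/\lambda_1=\mathbf 1_{J_0}$, and $\hat\mu=\mathbf 1_{J_0}$.

This proves the claim. Strict convexity of the quadratic terms makes $\hat b_1$ and $\hat b_2$ unique. Since $\lambda_{2,2}>\lambda_1+\lambda_{2,1}$, the triangle inequality then forces $\hat\mu=\hat b_2$. Thus $\|\hat\mu\|_0=s_0$, and the error of subject 1 is $u$ for every $\delta$.

*Realization as VAR data.* Take $T=2d$ and $N=2d-1$. Let the transition matrix of subject $k$ have last row $b_k'$ and zeros elsewhere. Since $d\notin J$, it is strictly lower triangular, and the model is stable.

For $(G,c)=(G_k,c_k)$, choose an orthonormal basis $o_1,\dots,o_d$ and a scalar $\rho$ with $G^{-1/2}c=\rho\,o_d$. Define the observations by

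$$
\mathbf X_{2i-1}=\sqrt N\,G^{1/2}o_i\ \ (i\le d),\qquad
\mathbf X_{2i}=\mathbf 0\ \ (i<d),\qquad
\mathbf X_{2d}=(0,\dots,0,\sqrt N\rho)'.
$$

This path lies in the support of the model when the innovations are nondegenerate Gaussian. We have $N^{-1}\sum_{t=1}^N\mathbf X_t\mathbf X_t'=G$. In $N^{-1}\sum_{t=1}^N\mathbf X_t\mathbf X_{t+1}'$ only the term $t=N$ survives, giving a matrix with last column $c$ and zeros elsewhere. Therefore

$$
\widehat\Gamma_k=\mathrm I_d\otimes G_k,\qquad
\hat\gamma_k=(0,\dots,0,c_k')',\qquad
\mathbf B_k^*=(0,\dots,0,b_k')'.
$$

Condition (2) passes from $G_k$ to $\mathrm I_d\otimes G_k$, because the squared $\ell_1$ norms of the blocks of $\beta$ sum to at most $\|\beta\|_1^2$. Condition (3) follows from (9) with $Q_k=\frac14\lambda_{2,k}\sqrt{N/\log q}$. Finally, (1) separates into $d$ blocks. The first $d-1$ are uniquely minimized at zero, and the last is the problem solved above. Hence (4) holds and $\|\mathbf v_1\|_2=\|u\|_2$ for every $\delta>0$. ∎
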